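# ON OPTIMAL RATES OF CONVERGENCE BEYOND THE $L_2$ ERROR FOR NONPARAMETRIC REGRESSION WITH ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

We study the estimation of a regression function $m$ on $[0,1]^d$ from $n$ i.i.d. observations. The design measure $\mu$ is arbitrary and unknown. A bound on the conditional second moment of the response is assumed known.

We construct one estimate which satisfies $\mathbf E\int|m_n-m|^{2+d/k}d\mu=O(1/n)$, uniformly in $\mu$, on every ball of every Sobolev space $W^k_q$ with $kq>d$. It uses neither $k$, $q$ nor the radius. Kohler's theorem on the $L_2$ error follows by Jensen's inequality. The exponent $2+d/k$ is the largest one for which the rate $n^{-k/(2k+d)}$ is attainable under all designs, and the condition $kq>d$ is necessary. In the worst case over designs, the estimate is minimax for all nondecreasing integral losses at once, up to constant factors inside and outside the loss.

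For $q=2$ we also determine which tail bounds on an unbounded design guarantee the usual $L_2$ rate. A weak form of the main inequality is proved for bounded $m$ and dependent designs with martingale difference errors.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* Adaptation, arbitrary design, $L_p$ error, minimax rate, Sobolev space.

## 1 Introduction

**1.1 Purpose of this paper.** Kohler (2000) showed that the optimal $L_2$ rate of Stone (1982) can be reached adaptively without regularity of the design. We show that a stronger inequality holds under weaker assumptions, and that it determines the distribution-free minimax risk for every integral loss.

**1.2 The model.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E(Y|X=x)$. Theorem 1 of Kohler (2000) concerns $X\in[0,1]$ and $|Y|\le L$. It gives a smoothing spline estimate with

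$$\mathbf E\int|m_n-m|^2d\mu=O\big(J^{2/(2k+1)}n^{-2k/(2k+1)}\big)\tag{1}$$

whenever $1\le J^2=\int_0^1|m^{(k)}|^2dx<\infty$ and $k$ is at most a prescribed $K_{max}$.

**1.3 What does the $L_2$ error leave open?** The bound (1) allows errors of constant size on a set of probability $n^{-2k/(2k+1)}$. Such a set contains about $n^{1/(2k+1)}$ observations, so one would hope to estimate $m$ well there. Errors concentrated on small parts of the population are detected by $\int|m_n-m|^\rho d\mu$ with $\rho>2$. More generally, we consider $\int\Phi(|m_n-m|)d\mu$ for nondecreasing $\Phi$.

**1.4 Known results in $L_2$.** Distribution-free bounds for multivariate designs and general classes are given by Gaïffas and Lecué (2008) and Rakhlin, Sridharan and Tsybakov (2017). For recent work on Besov classes and on heavy-tailed noise see Liautaud, Gaillard and Wintenberger (2026) and Li and Neykov (2026). These results concern the squared error. Combined with boundedness, the optimal $L_2$ bound gives only the order $n^{-2k/(2k+d)}$ for higher powers of the error.

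**1.5 Known results in stronger norms.** In the white noise model, Lepski, Mammen and Spokoiny (1997) treat inhomogeneous smoothness in $L_\rho$. Schmidt-Hieber (2013) obtains adaptation in all $L_\rho$ norms at once, and Goldenshluger (2009) studies aggregation in $L_\rho$. None of this covers arbitrary designs.

For irregular designs there are pointwise bounds, see Guerre (2000) and Gaïffas (2005). The closest work is Schmidt-Hieber and Zamolodtchikov (2022). For univariate Lipschitz functions with known constant and a locally doubling design, they bound the error at $x$ by a multiple of the solution $t$ of $t^2\mu([x-t,x+t])=\log n/n$. This can be integrated, but it carries a logarithm. The covariate shift bounds of Zamolodtchikov (2026) also carry logarithms. They require Hölder smoothness at most one and a local mass condition.

**1.6 Unbounded and dependent designs.** Remark 4 of Kohler (2000) asks whether boundedness of $X$ is needed. Kohler, Krzyżak and Walk (2009) replace it by a moment condition for Hölder classes. For dependent designs, bounds on the cumulative squared error follow from online regression (Rakhlin and Sridharan (2014)). For noiseless data, Doron-Arad, Mehalel and Mossel (2026) give entropy bounds that do not grow with the number of predictions.

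**1.7 Main result of this paper.** Suppose that $X\in[0,1]^d$ and $\mathbf E(Y^2|X)\le L^2$. Suppose also that the $k$th derivatives of $m$ have $L_q$ norm at most $J$, where $kq>d$ and $J\ge L$. Our estimate uses only $L$ and the data, and satisfies

$$\mathbf E\int|m_n-m|^{2+d/k}d\mu\le c(d,k,q)\,\frac{L^2J^{d/k}}{n}\qquad(n\ge2).\tag{2}$$

**1.8 What is new and what is borrowed?** To our knowledge (2) is new even in the setting of (1), as is the resulting optimality for all losses. The difficulty is to avoid a logarithm. One could arise from summing over error sizes, from the inhomogeneous smoothness of $m$, or from adaptation. Lemmas 2, 3 and 4 deal with these in turn.

Several tools are borrowed:

- Nested intervals, and thresholds growing with the logarithm of a bandwidth ratio, belong to Lepski's method (Lepski, Mammen and Spokoiny (1997)).
- Smoothness is measured by a maximal function of the type studied by DeVore and Sharpley (1984).
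- Lemma 2 uses bases of maximal determinant (Auerbach bases, or the barycentric spanners of Awerbuch and Kleinberg (2008)), norming sets (Jetter, Stöckler and Ward (1999)) and leave-one-out counting (Haussler, Littlestone and Warmuth (1994)). Charging a cube to a hole in it is a standard device for porous sets.
- Lemma 4 combines defensive forecasting (Vovk, Takemura and Shafer (2005)) with the product update of Cesa-Bianchi, Mansour and Stoltz (2007).
- The lower bounds use the methods of Assouad and Fano, with designs like those of Audibert and Tsybakov (2007).

The exponent $2+d/k$ is also critical in density estimation on $\mathbb R^d$ (Goldenshluger and Lepski (2014)).

**1.9 Notation.** Put $\mathbb N=\{1,2,\dots\}$, $I=[0,1]^d$, $t_j=2^{-j}$ and $T_ay=\max\{-a,\min\{y,a\}\}$. Lebesgue measure is written $|\cdot|$. The letter $c$ denotes positive constants which depend only on $d$ and the smoothness indices $s,k,q$, and which may change from line to line.

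Let $\mathcal Q_g$, $g\ge0$, be the nested partitions of $I$ into dyadic cubes $Q$ of side $\ell(Q)=2^{-g}$. The member of $\mathcal Q_g$ containing $x$ is $Q_g(x)$. Let $\Pi_k$ be the space of polynomials of total degree less than $k$, and let $D=D(k,d)$ be its dimension.

For $1\le q<\infty$ set $J_{k,q}(m)^q=\sum_{|\alpha|=k}\int_I|\partial^\alpha m|^qdx$. Whenever this is assumed finite, $m$ is understood to be a continuous version of the regression function. For real $s,q>0$ define

$$e(Q)=\inf_{P\in\Pi_{\lceil s\rceil}}\sup_Q|m-P|,\qquad m^\sharp(x)=\sup_{g\ge0}2^{sg}e(Q_g(x)),\qquad [m]_{s,q}=\sup_{y>0}y\,|\{m^\sharp>y\}|^{1/q}.$$

The appendix shows that

$$[m]_{k,q}\le c\,J_{k,q}(m)\qquad\text{if }kq>d.\tag{3}$$

If $m$ is Hölder smooth of order $s$ with constant $C$, Taylor's formula gives $[m]_{s,q}\le cC$ for every $q$.

**1.10 Outline.** Section 2 constructs the estimate and Section 3 states the results. Section 4 reduces Theorem 1 to three lemmas, which are proved in Sections 5 to 7. Sections 8 and 9 contain the remaining proofs.

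## 2 Definition of the estimate

We define the estimate for $L=1$. In general, divide the responses by $L$ and multiply the result by $L$. Responses with $X_i\notin I$ are replaced by zero. Split the sample into a first part of size $n_1=\lceil n/2\rceil$ and a second of size $n_2=\lfloor n/2\rfloor$.

**2.1 Combining accuracies.** We shall estimate $m(x)$ separately at each accuracy $t_j$ and then combine the answers. Given $a\ge1$ and reals $v_1,v_2,\dots$, put

$$y_0=0,\qquad y_j=y_{j-1}+T_{2at_j}(v_j-y_{j-1}).$$

Write $\Gamma_a(v_1,\dots,v_j)=y_j$ and $\Gamma_a(v_1,v_2,\dots)=\lim_jy_j$. All these values lie in $[-2a,2a]$.

**Lemma 1.** *Let $|y|\le1$, and let $\tau\le\infty$ be the first $j$ with $|v_j-y|>at_j$. Then $|y_j-y|\le at_j$ for $j<\tau$, and $|y_j-y|\le6at_\tau$ for $j\ge\tau$. In particular $|\lim_jy_j-y|\le6at_\tau$, where $t_\infty=0$.*

**Proof.** The point $y_j$ is the projection of $v_j$ onto the interval with centre $y_{j-1}$ and radius $at_{j-1}$. If this interval contains $y$, then $|y_j-y|\le|v_j-y|$. Induction gives the first claim. For $j\ge\tau$ the error is at most $at_{\tau-1}+\sum_{i\ge\tau}2at_i=6at_\tau$. □

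**2.2 Local estimates.** Fix $k\in\mathbb N$ and put $A=2D$. Let $x\in Q$ and $r\in\mathbb N$. An *$r$-formula at $x$ in $Q$* is a vector $(w_1,\dots,w_{n_1})$ such that $w_i=0$ if $X_i\notin Q$, and

$$\sum_iw_iP(X_i)=P(x)\quad(P\in\Pi_k),\qquad\sum_i|w_i|\le A,\qquad\max_i|w_i|\le\frac2r.\tag{4}$$

These vectors form a compact convex set. It is empty for $r>2n_1$, because $\sum_iw_i=1$.

For $j\in\mathbb N$ and integers $u\ge0$ put

$$\eta_j=\frac{t_j}{4A},\qquad r_{j,u}=5d(u+1)\eta_j^{-2}.$$

Given $g\in\mathbb N$ and $x\in I$, let $U$ be the smallest $u\ge0$ for which there is no $r_{j,u}$-formula at $x$ in $Q_{g+u}(x)$. If $U\ge1$, take the $r_{j,U-1}$-formula at $x$ in $Q_{g+U-1}(x)$ of least Euclidean norm, and set

$$h_{j,k,g}(x)=\sum_iw_i\,T_{1/\eta_j}Y_i.$$

If $U=0$ or $x\notin I$, set $h_{j,k,g}(x)=0$.

The *candidates of level $j$* and their weights are

$$f_\theta=\Gamma_1(h_{1,k,g_1},\dots,h_{j,k,g_j}),\qquad\pi_\theta=2^{-(k+g_1+\dots+g_j)},\qquad\theta=(k,g_1,\dots,g_j)\in\mathbb N^{j+1}.\tag{5}$$

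They satisfy $|f_\theta|\le2$ and $\sum_\theta\pi_\theta=1$.

**2.3 Aggregation at accuracy $t$.** Let $0<t\le1/2$. Consider any countable family of measurable functions $f_\theta$ with values in $[-2,2]$, and positive weights $\pi_\theta$ summing to one. Put

$$\psi(v)=\operatorname{sign}(v)\min\{t,(|v|-3t)_+\},\qquad W_{0,\theta}=\pi_\theta.$$

Observations $(X'_i,Y'_i)$, $i=1,2,\dots$, are processed in order. The forecast $F_i(x)$ is the smallest $y\in[-2,2]$ with

$$\sum_\theta W_{i-1,\theta}\,\psi(f_\theta(x)-y)=0.\tag{6}$$

The weights are updated by

$$W_{i,\theta}=W_{i-1,\theta}(1+z_{i,\theta}),\qquad z_{i,\theta}=\tfrac19\,\psi\big(f_\theta(X'_i)-F_i(X'_i)\big)\big(T_{1/t}Y'_i-F_i(X'_i)\big).\tag{7}$$

Since $|z_{i,\theta}|\le2/9$, the weights stay positive and summable. The left side of (6) is continuous and nonincreasing in $y$. It is nonnegative at $-2$ and nonpositive at $2$. Hence $F_i$ is well defined and measurable.

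**2.4 The estimate.** For each $j$, run this procedure on the second part of the sample, with $t=t_j$ and the candidates (5). Let $M_j(x)$ be the lower median of $F_1(x),\dots,F_{n_2}(x)$. Finally set

$$m_n(x)=T_1\Gamma_6\big(M_1(x),M_2(x),\dots\big).$$

## 3 Main results

**Theorem 1.** *Let $L>0$ and $n\ge2$, and let $m_n$ be the estimate of Section 2. Let $s>0$, $d/s<q<\infty$ and $J\ge L$. For every distribution on $\mathbb R^d\times\mathbb R$ with $\mathbf E(Y^2|X)\le L^2$ a.s. and $[m]_{s,q}\le J$,*

$$\mathbf E\int_I|m_n-m|^{2+d/s}d\mu\le c\,\frac{L^2J^{d/s}}n.$$

*The same bound holds with $s=k\in\mathbb N$ if $1\le q<\infty$, $kq>d$ and $J_{k,q}(m)\le J$.*

From now on write

$$p=2+d/s,\qquad\varepsilon_n=\big(L^2J^{d/s}/n\big)^{1/p},$$

with $s=k$ for Sobolev classes. Thus $\varepsilon_n$ has order $n^{-s/(2s+d)}$.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\mathbf E\sup_B\ (n\mu(B))^{\frac{2s}{2s+d}}\,\frac1{\mu(B)}\int_B|m_n-m|^2d\mu\le c\,L^{\frac{4s}{2s+d}}J^{\frac{2d}{2s+d}},$$

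*where $B$ ranges over all Borel subsets of $I$ with $\mu(B)>0$.*

**Proof.** Use $\int_B|m_n-m|^2d\mu\le\mu(B)^{1-2/p}(\int_I|m_n-m|^pd\mu)^{2/p}$ and Jensen's inequality. □

**Remark 1.** The case $B=I$, $d=1$, $q=2$ gives (1). It does so with a constant independent of the design, without $K_{max}$, and for unbounded responses. Corollary 1 says that the same rate holds on all subpopulations $B$ simultaneously, each with its own sample size $n\mu(B)$.

The next theorem shows that Theorem 1 is sharp. Let $\mathcal C$ be the class of distributions with $X\in I$, $|Y|\le L$ and $J_{k,q}(m)\le J$. Infima are taken over all estimates $\hat m_n$.

**Theorem 2.** *Let $k\in\mathbb N$, $1\le q<\infty$ and $J\ge L$.*

*(a) Suppose $kq>d$ and $n\ge\max\{2,(J/L)^{d/k}\}$. For nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ put*

$$\Phi_n^*=\sup_{\varepsilon_n\le t\le L}\Phi(t)(\varepsilon_n/t)^p.$$

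*Then, with $c$ independent of $\Phi$,*

$$\frac1c\sup_{\mathcal C}\mathbf E\int\Phi\big(\tfrac12|m_n-m|\big)d\mu\ \le\ \Phi_n^*\ \le\ 4\inf_{\hat m_n}\sup_{\mathcal C}\mathbf E\int\Phi\big(c|\hat m_n-m|\big)d\mu.$$

*(b) Suppose $kq\le d$. For every $\rho>0$,*

$$\liminf_{n\to\infty}\frac n{\log n}\inf_{\hat m_n}\sup_{\mathcal C}\mathbf E\int|\hat m_n-m|^\rho d\mu>0.$$

*(c) There is a design $\mu$ on $I$ with the following property. For every sequence of estimates there is an $m\in C^\infty(I)$ with $|m|\le L$ such that, for $Y=m(X)$ and all $\rho,\delta>0$,*

$$\limsup_{n\to\infty}n^{1+\delta}\,\mathbf E\int|\hat m_n-m|^\rho d\mu=\infty.$$

**Remark 2.** Under the assumptions of (a), the minimax value of $\mathbf E\int|\hat m_n-m|^\rho d\mu$ has order $\varepsilon_n^\rho$ for $\rho\le p$, and order $L^\rho(J/L)^{d/k}/n$ for $\rho\ge p$. The estimate $m_n$ attains all these orders. By (b), the condition $kq>d$ is necessary for (2). By (c), the order $\varepsilon_n^\rho$ is impossible for $\rho>p$ even if the constant may depend on the distribution.

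For unbounded designs, partition $\mathbb R^d$ into the cube $[-1,1)^d$ and the shells $[-3^i,3^i)^d\setminus[-3^{i-1},3^{i-1})^d$, $i\ge1$. Divide shell $i$ into $3^d-1$ cubes of side $2\cdot3^{i-1}$. On each cube $V$ of this partition, let $\tilde m_n$ be the estimate of Section 2, applied after rescaling the closure of $V$ to $I$.

**Theorem 3.** *Let $2k>d$, $J\ge L$ and $n\ge2$. Consider distributions with $\mathbf E(Y^2|X)\le L^2$ a.s., $m$ continuous and $\sum_{|\alpha|=k}\int_{\mathbb R^d}|\partial^\alpha m|^2dx\le J^2$. Let $G:[1,\infty)\to[0,1]$ be nonincreasing with limit zero, and put*

$$\Lambda=\int_1^\infty\big(R^{2k-d}G(R)\big)^{d/(2k)}\frac{dR}R.$$

*If $\mathbf P(\|X\|_\infty\ge R)\le G(R)$ for all $R\ge1$, then*

$$\mathbf E\int_{\mathbb R^d}|\tilde m_n-m|^2d\mu\le c\,(1+\Lambda)^{2k/(2k+d)}\varepsilon_n^2.$$

*If $\Lambda=\infty$, there is a design obeying this tail bound for which the minimax $L_2$ error, divided by $\varepsilon_n^2$, tends to infinity.*

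**Remark 3.** This answers Kohler's question for his smoothness class, in terms of tail bounds. For $d=1$, a moment of $X$ of any order above $2k-1$ suffices.

**Theorem 4.** *There are estimates $\bar m_i$, depending only on $L$ and the first $i-1$ observations, with the following property. Let $(X_i,Y_i)_{i\ge1}$ be any random sequence in $I\times\mathbb R$, and let $\mathcal G_i$ be generated by the first $i-1$ pairs and $X_i$. Suppose that*

$$\mathbf E(Y_i|\mathcal G_i)=m(X_i),\qquad\mathbf E(Y_i^2|\mathcal G_i)\le L^2\quad\text{a.s.}\tag{8}$$

*If $\sup_I|m|\le L\le J$ and $J_{k,q}(m)\le J$, where $1\le q<\infty$ and $kq>d$, then*

$$\sum_{i=1}^\infty\mathbf P\big(|\bar m_i(X_i)-m(X_i)|>t\big)\le c\,L^2J^{d/k}\,t^{-p}\qquad(t>0).$$

Integrating over $t$ gives $n^{-1}\sum_{i\le n}\mathbf E|\bar m_i(X_i)-m(X_i)|^\rho=O(\varepsilon_n^\rho)$ for every $\rho<p$.

**Remark 4.** As in (1), the bound $L$ must be known. Our estimates are not smoothing splines, and we make no claim about their computational cost. Optimality in Theorem 2(a) refers to the worst case over designs.

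## 4 Proof of Theorem 1

By (3) it suffices to prove the first assertion. By scaling we may take $L=1$ and $J\ge1$. Since responses outside $I$ were replaced by zero, we may take $m=0$ there. Note that $|m(X)|\le1$ a.s. Put $k=\lceil s\rceil$.

The first lemma concerns the design only. Define

$$\beta(Q,r)=\mathbf P\big(X\in Q\text{ and there is no $r$-formula at $X$ in $Q$}\big).$$

**Lemma 2.** *Let $\gamma_1\le\gamma_2\le\dots$ be nonnegative integers, no value occurring more than $k$ times. Let $r_j\in\mathbb N$ satisfy $r_{j+1}=4r_j$. For every design and every Borel set $\Omega\subset I$,*

$$\sum_{j\ge1}\ \sum_{Q\in\mathcal Q_{\gamma_j},\,Q\subset\Omega}|Q|\,\frac{\beta(Q,r_j)}{r_j}\le c\,\frac{|\Omega|}n.$$

The sum over all $j$ thus obeys the bound one would expect for a single $j$. We apply this to the local estimates with

$$g_j=\big\lceil s^{-1}\log_2(J/\eta_j)\big\rceil,\qquad\delta_j=\mathbf P\big(|h_{j,k,g_j}(X)-m(X)|>t_j\big).$$

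**Lemma 3.** *Under the assumptions of Theorem 1 with $L=1$, we have $\sum_{j\ge1}t_j^p\delta_j\le cJ^{d/s}/n$.*

The last lemma bounds the cost of not knowing $k$ and the $g_j$.

**Lemma 4.** *In the procedure of Section 2.3, let the $f_\theta$ be nonrandom and let the observations satisfy (8) with $L=1$. Then for all $\theta$ and $N$,*

$$\sum_{i=1}^N\mathbf P\big(|F_i(X'_i)-m(X'_i)|>6t\big)\le\frac9{t^2}\log\frac1{\pi_\theta}+\frac2t\sum_{i=1}^N\mathbf E\big(|f_\theta(X'_i)-m(X'_i)|-t\big)_+.$$

We now prove the theorem. Let $\theta_j=(k,g_1,\dots,g_j)$. Lemma 1 with $a=1$ gives

$$\mathbf E\big(|f_{\theta_j}(X)-m(X)|-t_j\big)_+\le6\sum_{l\le j}t_l\delta_l.\tag{9}$$

Apply Lemma 4 at level $j$, conditionally on the first part of the sample. Since $F_i$ uses only earlier observations, $X'_i$ may be replaced by $X$ on both sides. If $|M_j(x)-m(x)|>6t_j$, then at least half of the forecasts err by more than $6t_j$ at $x$. Hence, by (9),

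$$\mathbf P\big(|M_j(X)-m(X)|>6t_j\big)\le\frac{18(k+jg_j)}{n_2t_j^2}+\frac{24}{t_j}\sum_{l\le j}t_l\delta_l.$$

The final truncation does not increase the error. Lemma 1 with $a=6$ and the inequality $\sum_{j\ge l}t_j^{p-1}\le2t_l^{p-1}$ therefore yield

$$\begin{aligned}\mathbf E|m_n(X)-m(X)|^p&\le36^p\sum_jt_j^p\,\mathbf P\big(|M_j(X)-m(X)|>6t_j\big)\\&\le\frac cn\sum_jt_j^{d/s}(k+jg_j)+c\sum_lt_l^p\delta_l.\end{aligned}$$

Since $g_j\le c(j+\log J)$, the first sum is at most $c(1+\log J)\le cJ^{d/s}$. Lemma 3 bounds the second. □

## 5 Proof of Lemma 2

Put $X_0=X$. Let $N(Q)$ be the number of $i\in\{0,\dots,n_1\}$ with $X_i\in Q$. Let $B(Q,r)$ count those among them for which the other $n_1$ points provide no $r$-formula at $X_i$ in $Q$. By exchangeability,

$$\mathbf EB(Q,r)=(n_1+1)\beta(Q,r).\tag{10}$$

The rest of the argument is deterministic.

*Step 1: $B(Q,r)\le Dr$.* Attach to each index with $X_i\in Q$ the nonzero vector $(X_i^\alpha)_{|\alpha|<k}\in\mathbb R^D$. From these vectors choose a basis of their span with maximal absolute determinant, computed within the span. By Cramer's rule, every vector is a combination of this basis with coefficients in $[-1,1]$.

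Remove the indices of the basis, and repeat until $r$ bases have been removed or no index is left. At most $Dr$ indices are removed. Each remaining vector has $r$ representations on disjoint sets of other indices. Their average has $\ell_1$ norm at most $D$ and entries bounded by $1/r$. It is therefore an $r$-formula.

*Step 2: holes.* Let $b=\lceil\log_2(4dk^2)\rceil$, and divide $Q$ into its $2^{bd}$ dyadic subcubes of side $2^{-b}\ell(Q)$. We claim that if $B(Q,r)>0$, then one of these subcubes $H$ has $N(H)\le r$.

Suppose that every subcube contains at least $r+1$ points, and fix $i$ with $X_i\in Q$. We can form $r$ disjoint sets of indices other than $i$, each supplying one point $x_H$ in every subcube $H$. For $P\in\Pi_k$, Markov's inequality for polynomials bounds each first partial derivative on $Q$ by $2k^2\ell(Q)^{-1}\sup_Q|P|$. Thus

$$\sup_Q|P|\le\max_H|P(x_H)|+2dk^22^{-b}\sup_Q|P|,$$

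which gives $|P(X_i)|\le2\max_H|P(x_H)|$.

By the Hahn–Banach theorem there are weights with $\sum_H|w_H|\le2$ and $P(X_i)=\sum_Hw_HP(x_H)$ for all $P\in\Pi_k$. Averaging over the $r$ sets gives an $r$-formula. Hence $B(Q,r)=0$, which proves the claim.

*Step 3: summation.* For each pair $(j,Q)$ in the sum with $B(Q,r_j)>0$, choose a subcube $H_{j,Q}$ as in Step 2. Then

$$\sum_{j,Q}|Q|\frac{B(Q,r_j)}{r_j}=2^{bd}\int_\Omega\ \sum_{(j,Q):\,y\in H_{j,Q}}\frac{B(Q,r_j)}{r_j}\,dy.$$

Fix $y$ for which the inner sum is nonempty. Each $j$ occurs in it at most once. Let $(j_0,Q_0)$ be the pair with smallest $j$.

At most $kb$ of the pairs have $\gamma_j<\gamma_{j_0}+b$, and by Step 1 each contributes at most $D$. For every other pair, $Q\subset H_{j_0,Q_0}$, since both cubes are dyadic and contain $y$. Then $B(Q,r_j)\le N(Q)\le r_{j_0}$, so the pair contributes at most $4^{j_0-j}$.

The integrand is therefore at most $kbD+1$. Taking expectations and using (10) completes the proof. □

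## 6 Proof of Lemma 3

Fix $j$ and $x\in I$, and condition on $X_1,\dots,X_{n_1}$. This fixes $U$ and the weights. Suppose $U\ge1$. Write $\eta=\eta_j$, $r=r_{j,U-1}$, $Q'=Q_{g_j+U-1}(x)$ and

$$\xi=\sum_iw_i\big(T_{1/\eta}Y_i-\mathbf E(T_{1/\eta}Y_i|X_i)\big).$$

Because $|y-T_{1/\eta}y|\le\eta y^2$, truncation changes each conditional mean by at most $\eta$. By (4),

$$|h_{j,k,g_j}(x)-m(x)|\le|\xi|+A\eta+(A+1)e(Q').$$

The right side is at most $4A\eta=t_j$ if $|\xi|\le A\eta$ and $e(Q')\le\eta$.

The summands of $\xi$ are conditionally independent and bounded by $4/(r\eta)$. Their variances sum to at most $\sum_iw_i^2\le2A/r$. Since $A\ge2$ and $r\eta^2=5dU$, Bernstein's inequality bounds the conditional probability of $|\xi|>A\eta$ by

$$2\exp\Big(-\frac{A^2\eta^2}{4A/r+8A/(3r)}\Big)=2\exp\Big(-\frac{3Ar\eta^2}{20}\Big)\le2\cdot4^{-dU}.$$

Next put $\Omega_u=\{m^\sharp>J2^{s(u-1)}\}$. The assumption $[m]_{s,q}\le J$ gives $|\Omega_u|\le2^{-sq(u-1)}$. Since $\eta_j\ge J2^{-sg_j}$, the inequality $e(Q')>\eta$ implies $Q_{g_j+U}(x)\subset Q'\subset\Omega_U$.

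The conditional probability of an error above $t_j$ at $x$ is thus at most

$$2\cdot4^{-dU}+\mathbf 1\{Q_{g_j+U}(x)\subset\Omega_U\}.$$

For $U=0$ this bound is trivial. If $U=u$, there is no $r_{j,u}$-formula at $x$ in $Q_{g_j+u}(x)$. Integrating over $x$ and the design points, we obtain

$$\delta_j\le\sum_{u\ge0}\ \sum_{Q\in\mathcal Q_{g_j+u}}\big(2\cdot4^{-du}+\mathbf 1\{Q\subset\Omega_u\}\big)\beta(Q,r_{j,u}).\tag{11}$$

By definition $t_j^2=80dA^2(u+1)/r_{j,u}$ and $\eta_j\le J2^{-s(g_j-1)}$. Hence for $Q\in\mathcal Q_{g_j+u}$,

$$t_j^p=t_j^2\,t_j^{d/s}\le cJ^{d/s}(u+1)2^{du}\frac{|Q|}{r_{j,u}}.$$

The sequence $(g_j)$ is nondecreasing and takes each value at most $\lceil s\rceil=k$ times. For each $u$ we may therefore apply Lemma 2 with $\gamma_j=g_j+u$ and $r_j=r_{j,u}$, once to $I$ and once to $\Omega_u$. Together with (11) this gives

$$\sum_jt_j^p\delta_j\le\frac{cJ^{d/s}}n\sum_{u\ge0}(u+1)2^{du}\big(2\cdot4^{-du}+2^{-sq(u-1)}\big).$$

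The series converges because $sq>d$. □

## 7 Proof of Lemma 4

By (6), the update (7) preserves the total weight. So $W_{N,\theta}\le1$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\sum_{i=1}^N(z_{i,\theta}-z_{i,\theta}^2)\le\log(1/\pi_\theta).\tag{12}$$

Fix $i$. Write $z=z_{i,\theta}$, $v=f_\theta(X'_i)-F_i(X'_i)$ and $\Delta=|f_\theta(X'_i)-m(X'_i)|$. Truncation changes the conditional mean of $Y'_i$ by at most $t$, so

$$9\,\mathbf E(z|\mathcal G_i)\ge|\psi(v)|(|v|-\Delta-t).$$

The conditional second moment of $T_{1/t}Y'_i-F_i(X'_i)$ is at most $(1+2)^2=9$. Thus $9\,\mathbf E(z^2|\mathcal G_i)\le\psi(v)^2\le t|\psi(v)|$. It follows that

$$9\,\mathbf E(z-z^2|\mathcal G_i)\ge|\psi(v)|(|v|-3t)-|\psi(v)|(\Delta-t)\ge t(|v|-4t)_+-t(\Delta-t)_+.$$

If $|F_i(X'_i)-m(X'_i)|>6t$, then $|v|+\Delta>6t$, and so $(|v|-4t)_++(\Delta-t)_+\ge t$. Therefore

$$9\,\mathbf E(z-z^2|\mathcal G_i)\ge t^2\,\mathbf 1\{|F_i(X'_i)-m(X'_i)|>6t\}-2t(\Delta-t)_+.$$

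Sum over $i$, take expectations and use (12). □

## 8 Proof of Theorem 2

We use Assouad's argument in the following form.

**Lemma 5.** *Let $0\le\varphi_a\le L/2$, $a=1,\dots,N$. Suppose that the sets $\{\varphi_a>0\}$ are disjoint and that $n\int\varphi_a^2d\mu\le L^2/16$. For $\sigma\in\{\pm1\}^N$, let $Y\in\{\pm L\}$ have regression function $m_\sigma=\sum_a\sigma_a\varphi_a$. Then for every estimate and every nondecreasing $\Phi\ge0$,*

$$\max_\sigma\mathbf E_\sigma\int\Phi(|\hat m_n-m_\sigma|)d\mu\ge\frac14\sum_a\int_{\{\varphi_a>0\}}\Phi(\varphi_a)d\mu.$$

**Proof.** Consider two sign vectors differing only at $a$. The Kullback–Leibler divergence of the sample distributions is

$$n\int\frac{\varphi_a}L\log\frac{L+\varphi_a}{L-\varphi_a}\,d\mu\le\frac{4n}{L^2}\int\varphi_a^2d\mu\le\frac14.$$

By Pinsker's inequality their total variation distance is below $1/2$. If $\varphi_a(x)>0$, the probability that $|\hat m_n(x)-m_\sigma(x)|\ge\varphi_a(x)$, averaged over $\sigma$, is therefore at least $1/4$. Multiply by $\Phi(\varphi_a(x))$, integrate and sum over $a$. □

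Fix a $C^\infty$ function $\varphi$ with support in $(-1/2,1/2)^d$ and $0\le\varphi\le\varphi(0)=1$. Let $J_\varphi$ be its Sobolev seminorm of order $(k,q)$ on $\mathbb R^d$. Choose $0<c_0\le1/4$ with $c_02^kJ_\varphi\le1$.

*Proof of (a).* For $0\le z\le L$ we have $\Phi(z)\le\Phi_n^*(1+(z/\varepsilon_n)^p)$. Taking $z=|m_n-m|/2$ and using Theorem 1 gives the first inequality.

For the second, fix $t\in[\varepsilon_n,L]$ and put $K=\lceil(J/t)^{1/k}\rceil\le2(J/t)^{1/k}$. Divide $I$ into $N=K^d$ congruent cubes with centres $x_a$, and let $\varphi_a(x)=c_0t\,\varphi(K(x-x_a))$. Then $J_{k,q}(m_\sigma)=c_0tK^kJ_\varphi\le J$.

Let $\mu$ put mass $(\varepsilon_n/t)^p/N$ at each $x_a$ and the remaining mass at the origin. Then

$$n\int\varphi_a^2d\mu=c_0^2L^2(J/t)^{d/k}/N\le L^2/16.$$

Lemma 5, applied to $\Phi(\cdot/c_0)$, gives the lower bound $\frac14\Phi(t)(\varepsilon_n/t)^p$. Take the supremum over $t$.

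*Proof of (b).* Let $\mu$ be uniform on $N=\lceil n/\log n\rceil$ interior points $x_a$ of $I$. Consider the $N$ regression functions $c_0L\varphi((x-x_a)/w)$, with $Y\in\{\pm L\}$. Choose $w\le1$ so small that their supports are disjoint. Their seminorms are at most $c_0Lw^{d/q-k}J_\varphi\le J$, because $kq\le d$.

Each sample distribution has divergence at most $nc_0^2/N\le(\log n)/16$ from the one with $m=0$. By Fano's inequality, for large $n$ every guess of $a$ has average error probability at least $1/2$. An estimate whose error is below $c_0L/2$ at all $N$ points identifies $a$. The minimax risk is thus at least $(c_0L/2)^\rho/(2N)$.

*Proof of (c).* For $l\ge1$ put $n_l=2^{l^3}$ and $x_l=2^{-l}(1,\dots,1)$. Let $\mu$ put mass $1/n_l$ at $x_l$ and the remaining mass at the origin. The functions

$$m_\sigma(x)=L\sum_l\sigma_l2^{-l^2}\varphi\big(2^{l+1}(x-x_l)\big)$$

are infinitely differentiable, and the summands have disjoint supports.

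Choose the signs independently and uniformly. With probability $(1-1/n_l)^{n_l}\ge1/4$, a sample of size $n_l$ misses $x_l$ and carries no information on $\sigma_l$. Hence

$$\omega_l(\sigma)=\mathbf P_\sigma\big(|\hat m_{n_l}(x_l)-m_\sigma(x_l)|\ge L2^{-l^2}\big)$$

has mean at least $1/8$. By Fatou's lemma applied to $1-\omega_l$, some $\sigma$ has $\limsup_l\omega_l(\sigma)\ge1/8$. For infinitely many $l$, its risk at sample size $n_l$ is at least $L^\rho2^{-\rho l^2}/(9n_l)=n_l^{-1-o(1)}$. □

## 9 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $J_V$ be the seminorm of order $(k,2)$ of $m$ on the cube $V$, and put $a_V=J_V+L\ell(V)^{d/2-k}$. Since $2k>d$, we have $\sum_Va_V^2\le cJ^2$. After rescaling $V$, Theorem 1 applies with radius $\ell(V)^{k-d/2}a_V\ge L$. Hölder's inequality then gives

$$\mathbf E\int_V|\tilde m_n-m|^2d\mu\le c\,(L^2/n)^{\frac{2k}{2k+d}}\big(\mu(V)\ell(V)^{2k-d}a_V^2\big)^{\frac d{2k+d}}.$$

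Summing over $V$ and using Hölder's inequality again bounds the total error by

$$c\,\varepsilon_n^2\Big(\sum_V\big(\mu(V)\ell(V)^{2k-d}\big)^{d/(2k)}\Big)^{\frac{2k}{2k+d}}.$$

In shell $i$ we have $\mu(V)\le G(3^{i-1})$. Since $G$ is monotone, the last sum is at most $c(1+\Lambda)$.

Now suppose $\Lambda=\infty$. For $i\ge1$, spread the mass $\alpha_i=G(3^i)-G(3^{i+1})$ uniformly over one cube $V_i$ of shell $i$. Put the remaining mass at the origin. This design obeys the tail bound.

Let $b_i=(\alpha_i\ell(V_i)^{2k-d})^{d/(2k)}$. Since $G(3^i)=\sum_{l\ge i}\alpha_l$ and $d/(2k)<1$, subadditivity and an exchange of sums give $\Lambda\le c(1+\sum_ib_i)$. So $\sum_ib_i=\infty$.

Fix finitely many indices with $b_i>0$, and let $S$ be the sum of these $b_i$. Divide each corresponding $V_i$ into $N_i$ congruent cubes, where $N_i\sim b_i(n/S)^{d/(2k+d)}$ as $n\to\infty$. In each small cube place a rescaled copy of $\varphi$ of height $c_0L(N_i/(n\alpha_i))^{1/2}$, with $c_0$ chosen for $q=2$.

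These heights tend to zero, and every bump satisfies $n\int\varphi_a^2d\mu=c_0^2L^2\int\varphi^2dx\le L^2/16$. The squared seminorm of $m_\sigma$ is

$$c_0^2L^2J_\varphi^2\sum_i\frac{N_i^{1+2k/d}}{n\,b_i^{2k/d}}\longrightarrow c_0^2L^2J_\varphi^2<J^2.$$

For large $n$, Lemma 5 bounds the minimax error from below by $cL^2\sum_iN_i/n\sim cL^2(S/n)^{2k/(2k+d)}$. Since $S$ can be arbitrarily large, the claim follows. □

**Proof of Theorem 4.** Take $L=1$. We use Theorem 5.2 of Birman and Solomjak (1967): if $q\ge1$, $kq>d$ and $0<\delta\le1$, the unit ball of $W_q^k(I)$ can be covered by $\exp(c\delta^{-d/k})$ supremum norm balls of radius $\delta$.

Enumerate by $\nu\in\mathbb N$ the pairs $(k,q')$ with rational $q'\ge1$ and $kq'>d$. For $a,j\in\mathbb N$ choose a $t_j$-net, in the supremum norm, of

$$\{f:\ \sup_I|f|\le1,\ J_{k,q'}(f)\le2^a\}.$$

We may take its members to be bounded by one, and its cardinality to be at most $\exp(c(2^a/t_j)^{d/k})$. Share the weight $2^{-\nu-a}$ equally among its members.

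For each $j$, run the procedure of Section 2.3 with $t=t_j$ on all these nets together. Call the forecasts $F_{i,j}$, and set $\bar m_i=T_1\Gamma_6(F_{i,1},F_{i,2},\dots)$.

Choose an admissible $q'\le q$. Then $J_{k,q'}(m)\le cJ$, so some candidate of level $j$ is within $t_j$ of $m$ and has $\log(1/\pi_\theta)\le c(J/t_j)^{d/k}$. Lemma 4 gives

$$\sum_{i=1}^\infty\mathbf P\big(|F_{i,j}(X_i)-m(X_i)|>6t_j\big)\le cJ^{d/k}t_j^{-p}.$$

By Lemma 1, an error of $\bar m_i(X_i)$ above $t$ requires one of these events at a level $j$ with $36t_j>t$. The sum of $t_j^{-p}$ over such levels is at most $ct^{-p}$. □

## Appendix

### A Proof of inequality (3)

For $1\le q<\infty$ and $kq>d$, every cube $Q\subset I$ satisfies

$$e(Q)\le c\,\ell(Q)^{k-d/q}\Big(\sum_{|\alpha|=k}\int_Q|\partial^\alpha m|^qdx\Big)^{1/q}.$$

This is the supremum norm bound for averaged Taylor polynomials, see Brenner and Scott (2008), Section 4.3.

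The set $\{m^\sharp>y\}$ is the disjoint union of the maximal dyadic cubes with $e(Q)>y\,\ell(Q)^k$. Each of them satisfies $|Q|\le cy^{-q}\sum_{|\alpha|=k}\int_Q|\partial^\alpha m|^qdx$. Summation gives $|\{m^\sharp>y\}|\le cy^{-q}J_{k,q}(m)^q$. □
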